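# Winner Takes All: Tight Limits on Feature Normalization in Linear Instance Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting embeddings onto the unit sphere is a standard step in self-supervised learning (SSL). For the instance discrimination method DIET, Gan et al. showed that this step helps a linear encoder learn more features when each image contains one concept. We show that the effect reverses when each image contains $k\ge2$ concepts. We study linear encoders under the squared loss with a trained column-orthogonal head. There are $C$ concepts, $m\ge2$ embedding dimensions and background noise of level $\tau\le1/2$, and constants depend on $k$ and on the feature noise. We prove that (1) every encoder has rescaled excess loss $\Omega(\frac1m\sum_{j=1}^{m-1}\tau^{j/m})$, whereas $O(\tau)$ is achievable for $k=1$ and $C\ge m$; (2) this bound is tight if $C\ge km$ and either $m\ge\frac12\ln(1/\tau)$ or $C$ is large enough; and (3) if $C\ge km$, every minimizer ranks the concepts and embeds an image as its top-ranked concept alone, up to sign and mean squared error $O(1/\ln(1/\tau))$. As $C\to\infty$ and $\tau\to0$, the embedding spectrum becomes flat, yet no robust decoder can recover the concepts of an image. Without normalization, a typical minimizer supports such a decoder when $\ln C\lesssim m\le C$.

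## 1 Introduction

Most SSL pipelines normalize the embedding before computing the loss. Gan et al. give a theoretical reason for doing so in their study of Datum IndEx as its Target (DIET), which trains an encoder to predict the index of each image. In their model, an image shows one concept through a low-noise *content* feature and a high-noise *style* feature. An unnormalized linear encoder largely ignores the style feature, while a normalized one gives the two comparable weight (their Thm. 3). They also report that normalization raises the rank of the embeddings.

We ask how far this guarantee extends, and find that it stops at one concept per image. Normalization removes one scalar from the embedding, so it can cancel the amplitude noise of one concept. When several concepts are present, a linear encoder can exploit this by making one of them dwarf the others. If there are sufficiently more concepts than embedding dimensions, every optimal encoder does so. Our **contributions**, all for linear encoders on additive sparse features with fixed $k\ge2$, are:

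- We prove a lower bound on the normalized squared DIET loss, give matching constructions in the regimes stated above, and find the exact embedding dimension up to which the excess loss vanishes with the background noise (§ 4.1);
- We show that, up to this dimension, every minimizer asymptotically keeps one concept per image, and we contrast this with training without normalization (§ 4.2);
- We exhibit a regime in which the balance between content and style fails for almost all concepts (§ 4.3);
- We extend the winner-take-all conclusion to cross entropy with a column-orthogonal head and, in fixed dimension, to InfoNCE and the spectral contrastive loss (§ 4.4).

## 2 Background: Why Normalization Needs a Second Look

**Normalization as a remedy.** The analysis of Gan et al. fixes the head and follows gradient descent from zero. With feature noise bounded by $\nu<1$, it places the ratio of style weight to content weight between $\frac{1-\nu}{1+\nu}$ and $\frac{1+\nu}{1-\nu}$, regardless of the noise variances. Bao (2023) identifies another benefit, showing that normalization can prevent collapse in non-contrastive dynamics.

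**Feature suppression.** Chen et al. (2021) observed that a dominant object suppresses a smaller one under SimCLR. Two theoretical results are closest to ours.

(i) Robinson et al. (2021) show that InfoNCE has optimal encoders that suppress a given feature, and others that retain it.

(ii) Xue et al. (2023) show that the *minimum-norm* minimizer of an unnormalized linear model can suppress weaker features, while other minimizers retain them.

In our setting all concepts are statistically identical, and suppression occurs at *every* minimizer. No implicit bias is needed, and normalization itself is the cause. Further work is discussed in Appx. B.

## 3 Normalized DIET with Several Concepts per Image

**Intuition.** Suppose two concepts are mapped to orthogonal vectors of lengths $r\ge r'$. Small independent amplitude noise of size $\sigma$ rotates their normalized sum by an angle of order $\sigma r'/r$. The encoder can reduce this rotation by placing the concepts on very different scales. Background noise limits the range of usable scales, because the large weights amplify it and drown the weak concepts. Our bounds quantify this trade-off.

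### 3.1 The model

**Data.** Each concept $c\in[C]$ has a content feature $u_c$ and a style feature $v_c$, and these $2C$ vectors are orthonormal in $\mathbb R^d$. An image is a tuple $i=(c_1,\dots,c_k)\in[C]^k$, and the dataset consists of all $n=C^k$ tuples. A view of image $i$ is

$$x=\sum_{j=1}^k\big[(1+\epsilon_j)u_{c_j}+(1+\epsilon_j')v_{c_j}\big]+\xi,\qquad \xi\sim\mathcal N\Big(0,\frac{\varphi^2}{d}I\Big).$$

All noise variables are independent and are redrawn for each view. The $\epsilon_j$ and $\epsilon'_j$ are symmetric and bounded in absolute value by $\nu<1$. Their variances are $\sigma_u^2$ and $\sigma_v^2$, with $0<\sigma_u\le\sigma_v$. For $k=1$ this is the data model in § 4.2 of Gan et al. We set

$$\tau=\varphi^2C/d,\qquad \ell=\ln(1/\tau).$$

Their assumption $C=o(d)$ corresponds to $\tau\to0$.

**Loss.** An encoder is a nonzero $W\in\mathbb R^{m\times d}$, and its embedding is $z=Wx/\|Wx\|$. The head $H\in\mathbb R^{n\times m}$ satisfies $H^\top H=I$. Write its $i$-th row as $\sqrt{m/n}\,w_i$. The constraint then says that $w$ is *isotropic*: $\mathbb E_i\,w_iw_i^\top=I/m$. For a uniformly random image, the normalized squared DIET loss is

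$$\tfrac12\mathbb E\|Hz-e_i\|^2=1-\sqrt{m/n}+\sqrt{m/n}\cdot\tfrac12\mathbb E\|z-w_i\|^2 .$$

We therefore study the rescaled excess loss

$$\Delta(W)=\min_{w\text{ isotropic}}\tfrac12\mathbb E\|z-w_i\|^2,\qquad \Delta^*=\min_W\Delta(W).$$

Let $\bar z_i=\mathbb E[z\mid i]$ and $V_i=\mathbb E[\|z-\bar z_i\|^2\mid i]$. The *view variance* $V(W)=\mathbb E_iV_i$ satisfies $V\le2\Delta$.

**Strengths and winners.** The *strength* of concept $c$ is $r_c=\max(\|Wu_c\|,\|Wv_c\|)$. Let $\theta_c$ be the direction of the longer of these two vectors, chosen arbitrarily if both vanish. Rank the concepts by strength, breaking ties by index. The *winner* $c(i)$ is the top-ranked concept of image $i$. The *dynamic range* of $W$ is $\kappa=\max_cr_c/\min_cr_c\in[1,\infty]$, with $\kappa=\infty$ if some $r_c=0$.

**Conventions.** Unless stated otherwise, $k\ge2$, $2\le m\le n$ and $0<\tau\le1/2$. The letter $K$ denotes a positive constant that depends only on $k,\sigma_u,\nu$ and may change between occurrences.

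## 4 Theoretical analysis

All proofs are in Appx. A.

### 4.1 A Tight Lower Bound for Normalized DIET

Define

$$\Psi_m(\tau)=\frac1m\sum_{j=1}^{m-1}\tau^{j/m},\qquad \pi_{\max}=1-(1-1/C)^k .$$

The first quantity is of order $1/\ell$ when $\ell\le2m$, and of order $\tau^{1/m}/m$ when $\ell\ge 2m$. The second is the fraction of images that contain a given concept. Note that $C\ge km$ implies $\pi_{\max}\le1/m$.

**Theorem 1.**

*(i) Every encoder satisfies $\Delta(W)\ge K^{-1}\max\{\Psi_m(\tau),\Psi_m(\kappa^{-4})\}$.*

*(ii) Let $C\ge km$. If $\ell\le2m$, then $\Delta^*\le K\Psi_m(\tau)$. If $\ell>2m$, then $\Delta^*\le K\big(\Psi_m(\tau)+(m/C)^2\big)$.*

*(iii) If $\pi_{\max}\le1/m$, then $\Delta^*\le K/\ell$. Otherwise $\Delta^*\ge K^{-1}(\sqrt{\pi_{\max}}-1/\sqrt m)^2$ for every $\tau$.*

For $k=1$ and $C\ge m$, an encoder with equal strengths achieves $\Delta\le K\tau$ (Appx. A.4). When $m\ge\ell/2$ and $C\ge km$, a second concept thus slows the optimal rate from $O(\tau)$ to $\Theta(1/\ln(1/\tau))$. The lower bound holds for every encoder and every column-orthogonal head, so it applies to any training procedure.

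### 4.2 Learning Fewer Features via Normalization

A *decoder* is a map $D$ from $\mathbb R^m$ to subsets of $[C]$. Its *$\gamma$-robust accuracy* is the probability that $D$ outputs $\{c_1,\dots,c_k\}$ on the entire closed ball of radius $\gamma$ around $z$. Linear probes with a margin are one example.

**Theorem 2.** *Every encoder satisfies*

$$\mathbb E\min_{\pm}\|z\pm\theta_{c(i)}\|^2\le K\,V(W),$$

*and every decoder has $\gamma$-robust accuracy at most $2k^k/C^{k-1}+KV(W)/\gamma^2$.*

*If $\pi_{\max}\le1/m$, every minimizer of $\Delta$ satisfies*

$$V(W)\le K/\ell,\qquad \|\mathbb E zz^\top-I/m\|_*\le K/\sqrt\ell,$$

*where $\|\cdot\|_*$ is the nuclear norm. If also $\ell\le2m$ and $\tau\le1/K$, its dynamic range is at least $\tau^{-1/K}$.*

The embedding of a minimizer is therefore essentially determined by one of the $k$ concepts. Its spectrum is nevertheless nearly flat, so a high embedding rank does not rule out this failure.

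The failure is not forced by a shortage of dimensions, as the unnormalized loss shows.

**Proposition 3.** *There are $\gamma,K>0$, depending only on $k$ and $\nu$, such that the following holds for $K\ln C\le m\le C$. Up to orthogonal maps of $\mathbb R^m$, the encoders minimizing $\frac12\mathbb E\|HWx-e_i\|^2$ are indexed by the $(m-1)$-dimensional subspaces of $\mathbf 1^\perp\subset\mathbb R^C$. For a uniformly random such subspace, with probability at least $1-1/C$, a decoder made of $C$ linear threshold probes on $z$ has $\gamma$-robust accuracy at least $1-K\tau$.*

Let $C\to\infty$ and $\tau\to0$ with $K\ln C\le m\le C/k$. Robust accuracy tends to $1$ for a typical minimizer of the unnormalized loss. It tends to $0$ for every minimizer of the normalized loss.

### 4.3 Style Features Are Suppressed Again

The balance between the two features of the *same* concept also breaks down.

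**Theorem 4.** *Let $t\in(0,1]$, and let $C\ge2m\ell$ be a multiple of $2m$. For every minimizer of $\Delta$, the fraction of concepts with $\|Wv_c\|\ge t\|Wu_c\|$ is at most*

$$K'\big(\sigma_u^2+1/\ell+\ell/m\big)^{1/(2k)},$$

*where $K'$ depends only on $k,\nu,\sigma_v,t$.*

Take $t=\frac{1-\nu}{1+\nu}$, a small constant $\sigma_u$, and $1\ll\ell\ll m$. Then all but a small fraction of the concepts violate the ratio bound that Gan et al. obtain for $k=1$.

### 4.4 Beyond the Squared Loss

By Thm. 2, any loss that drives the view variance to zero yields a winner-take-all encoder.

**Theorem 5.**

*(i) Let $\pi_{\max}\le1/m$. Consider cross entropy on the logits $Hz$, with $H^\top H=I$ and label smoothing $\alpha\in[0,1)$. Every minimizer satisfies $V(W)\le K\big(\frac1\ell+\frac1{(1-\alpha)C}\big)$.*

*(ii) Fix $m$. Consider either InfoNCE on $z$, with a fixed temperature and a fixed number of independent negatives, or the spectral contrastive loss $-2\mathbb E\langle z,z^+\rangle+\mathbb E\langle z,z^-\rangle^2$ (HaoChen et al., 2021). Here $z^+$ is a second view of the same image and $z^-$ is a view of an independent image. If $C\to\infty$, $\tau\to0$, and the loss of $W$ is within $o(1)$ of its infimum, then $V(W)\to0$.*

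## 5 Discussion

For linear encoders on additive features, normalization can cancel the amplitude noise of one concept per image. This helps when an image has only one concept. With several concepts and $m\le C/k$, the optimal encoder obtains the same cancellation by silencing all but one of them.

Our results have limits. They treat $k$ as fixed, and the structural statements concern minimizers rather than gradient descent trajectories. They do not cover nonlinear encoders or the unconstrained cross entropy head used in practice. The error bounds decay only logarithmically in $\tau$, and we have not optimized the constants. Weaker concepts may survive in the low-order digits of $z$, which is why Thm. 2 concerns robust decoders. Finally, the bounds in Thm. 1 need not match when $\ell>2m$ and $C\ll m/\sqrt{\Psi_m(\tau)}$.

# Supplementary Materials

## A Theoretical Analysis and Proofs

### A.1 Technical Setup

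Write $a_c=Wu_c$ and $b_c=Wv_c$. Decompose $Wx=Y_0+\eta$, where $\eta=W\xi$ has covariance $N=(\tau/C)WW^\top$. For a unit vector $p$, let $P_p=I-pp^\top$. We write $\|y\wedge y'\|^2=\|y\|^2\|y'\|^2-\langle y,y'\rangle^2$. For unit vectors this equals $\sin^2(y,y')$.

Since $Wx\ne0$ almost surely, bounded convergence shows that $\Delta$ is continuous on nonzero $W$. It is also scale invariant, so minimizers exist. We use the following standard facts.

**(F1)** For nonzero vectors, $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y'\|$.

**(F2)** A centered Gaussian vector satisfies $\mathbb E\|\eta\|^4\le3(\mathbb E\|\eta\|^2)^2$.

**(F3)** If $\mathbb E_iy_iy_i^\top$ has eigenvalues $\lambda_1,\dots,\lambda_m$, some isotropic $w$ satisfies $\mathbb E_i\|y_i-w_i\|^2=\sum_j(\sqrt{\lambda_j}-1/\sqrt m)^2$. To see this, replace all singular values of the matrix with rows $y_i$ by $\sqrt{n/m}$.

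**(F4)** Summing the geometric series gives

$$\Psi_m(e^{-y})=\frac{1-e^{-y(m-1)/m}}{m(e^{y/m}-1)}.$$

Hence $\Psi_m(e^{-y})\le1/y$ for all $y>0$, and $\Psi_m(e^{-y})\ge1/(11y)$ for $\ln2\le y\le2m$.

**(F5)** Let $H^\top H=I$, and let $H_S$ denote the rows indexed by $S$. The weights $\det(H_S)^2$ form a probability distribution on the $m$-subsets of images. Under it, $\Pr(A\subseteq S)=\det((HH^\top)_{A,A})$ (Lyons, 2003). In particular, for $i\ne i'$,

$$\Pr(i\in S)=\frac mn\|w_i\|^2,\qquad\Pr(i,i'\in S)=\frac{m^2}{n^2}\|w_i\wedge w_{i'}\|^2 .$$

**(F6)** Every vector in $[0,1]^C$ whose entries sum to the integer $m$ is the diagonal of a rank-$m$ orthogonal projection (Horn, 1954).

### A.2 Stable Embeddings Have a Single Winner

**Lemma 1.** *Fix an image $i$ and let $r=r_{c(i)}$. There is a unit vector $p$ with $\mathbb E[\|z-p\|^2\mid i]\le2V_i$. Moreover, either $V_i\ge1/48$, or $\operatorname{tr}N\le32k^2r^2$ and*

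$$\sum_{j=1}^k\big(\sigma_u^2\|P_pa_{c_j}\|^2+\sigma_v^2\|P_pb_{c_j}\|^2\big)+\operatorname{tr}(P_pN)\le2304\,k^2r^2V_i .$$

*Proof.* All expectations are conditional on $i$. Let $p$ be the direction of $\bar z_i$, arbitrary if $\bar z_i=0$. Then

$$\mathbb E\|z-p\|^2=2(1-\|\bar z_i\|)\le2(1-\|\bar z_i\|^2)=2V_i.$$

Note that $\|Y_0\|\le4kr$.

Suppose first that $\operatorname{tr}N>32k^2r^2$. By (F2) and the Paley–Zygmund inequality, $\|\eta\|>4kr$ with probability at least $1/12$. On this event $\langle Y_0+\eta,Y_0-\eta\rangle<0$. The directions $z_\pm$ of these two vectors therefore satisfy $\|z_+-z_-\|^2\ge2$, so $\|z_+-p\|^2+\|z_--p\|^2\ge1$. The symmetry $\eta\mapsto-\eta$ gives $\mathbb E\|z-p\|^2\ge1/24$, and hence $V_i\ge1/48$.

Otherwise $r>0$, because $\operatorname{tr}N>0$. By Markov's inequality, the event $G=\{\|\eta\|\le20kr\}$ fails with probability at most $1/12$. On $G$ we have $\|Wx\|\le24kr$, so

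$$\|z-p\|\ge\|P_pz\|\ge\|P_pWx\|/(24kr).$$

The event $G$ is symmetric in $\eta$, and $\eta$ is independent of $Y_0$. Thus

$$\mathbb E\big[\|P_pWx\|^21_G\big]=\Pr(G)\,\mathbb E\|P_pY_0\|^2+\mathbb E\big[\|P_p\eta\|^21_G\big].$$

By Cauchy–Schwarz and (F2), the last term is at least $(1-\sqrt{3/12})\operatorname{tr}(P_pN)=\frac12\operatorname{tr}(P_pN)$. Also, $\mathbb E\|P_pY_0\|^2$ is at least the total variance of $P_pY_0$, which is the sum over $j$ in the statement. Combining these bounds with $\Pr(G)\ge1/2$ proves the claim. $\square$

Call $T\subseteq[C]$ *$(\sigma,t)$-noisy* if each $c\in T$ has a designated vector $g_c\in\{a_c,b_c\}$ whose feature noise has variance at least $\sigma^2$ and which satisfies $\|g_c\|\ge tr_c$. Here $t\in(0,1]$. In Lemmas 2 and 3, $\theta_c$ denotes the direction of $g_c$, and $K$ depends only on $k,\sigma,t$. The full set $[C]$ is $(\sigma_u,1)$-noisy, with the directions $\theta_c$ of § 3.

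**Lemma 2.** *Let $T$ be $(\sigma,t)$-noisy, and let $i\in T^k$ have winner $c$. For some sign $\varsigma_i$,*

$$\mathbb E[\|z-\varsigma_i\theta_c\|^2\mid i]\le KV_i. \tag{1}$$

*If $r_c>0$, then for every $j$,*

$$\frac{r_{c_j}^2}{r_c^2}\sin^2(\theta_c,\theta_{c_j})\le KV_i,\qquad\min\Big\{1,\frac{\operatorname{tr}(P_{\theta_c}N)}{r_c^2}\Big\}\le KV_i. \tag{2}$$

*Proof.* All left-hand sides are at most $4$, so we may assume $V_i<1/48$. Lemma 1 then gives

$$r_{c_j}^2\sin^2(p,\theta_{c_j})\le Kr_c^2V_i,\qquad\operatorname{tr}(P_pN)\le Kr_c^2V_i.$$

In particular, $\sin^2(p,\theta_c)\le KV_i$. For a suitable sign, $\|p-\varsigma_i\theta_c\|^2\le2\sin^2(p,\theta_c)$, which proves (1).

Since $\|P_p-P_{\theta_c}\|_{\rm op}=\sin(p,\theta_c)$, every vector $y$ satisfies

$$\|P_{\theta_c}y\|^2\le2\|P_py\|^2+KV_i\|y\|^2.$$

Taking $y=r_{c_j}\theta_{c_j}$ gives the first part of (2). Taking $y=\eta$, averaging, and using $\operatorname{tr}N\le32k^2r_c^2$ gives the second. $\square$

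### A.3 Proof of the Lower Bounds in Thm. 1

We use the head to sample $m$ images and then show that their strengths cannot all be well separated. For $r,r'>0$, let $R=\max(r/r',r'/r)$ and define

$$f_\tau(r,r')=R^{-2}+\min\{1,\tau R^2\}\le2 .$$

The first term is the cost of two scales that are too close. The second is the cost of two scales that are too far apart.

**Lemma 3.** *Let $T$ be $(\sigma,t)$-noisy, with all strengths positive. Draw $S$ as in (F5) from an optimal head for $W$. Then*

$$\mathbb E_S\sum_{\substack{i,i'\in S\cap T^k\\i\ne i'}}f_\tau(r_{c(i)},r_{c(i')})\le Km^2\Delta(W),$$

*where the sum is over ordered pairs.*

*Proof.* For $c\in T$, let $\mu(c)=\Pr(i\in T^k,\ c(i)=c)$. Let $Cq_c$ be the number of concepts in $T$ ranked no higher than $c$. Then

$$\mu(c)=q_c^k-(q_c-1/C)^k\le kq_c^{k-1}/C\le k/C .$$

*Close scales.* Let $c'\in T$ be ranked below $c$. Consider the event that $i\in T^k$, $c_1=c$, $c_2=c'$ and $c(i)=c$. Its probability is $q_c^{k-2}/C^2\ge\mu(c)\mu(c')/k^2$. These events are disjoint for different pairs, so the first part of (2) gives

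$$\sum_{c'\text{ below }c}\mu(c)\mu(c')\sin^2(\theta_c,\theta_{c'})\frac{r_{c'}^2}{r_c^2}\le KV. \tag{3}$$

*Distant scales.* We have $N\succeq(\tau t^2/C)\sum_{c'\in T}r_{c'}^2\theta_{c'}\theta_{c'}^\top$. Hence

$$\min\Big\{1,\frac{\operatorname{tr}(P_{\theta_c}N)}{r_c^2}\Big\}\ge\frac{t^2}C\sum_{c'\in T}\sin^2(\theta_c,\theta_{c'})\min\Big\{1,\frac{\tau r_{c'}^2}{r_c^2}\Big\},$$

since the right side is at most each argument of the minimum on the left. Using $\mu(c')\le k/C$ and the second part of (2), we get

$$\sum_{c,c'\in T}\mu(c)\mu(c')\sin^2(\theta_c,\theta_{c'})\min\Big\{1,\frac{\tau r_{c'}^2}{r_c^2}\Big\}\le KV. \tag{4}$$

*Passing to the head.* For $i\in T^k$, put $y_i=\varsigma_i\theta_{c(i)}$. Let $i,i'$ be independent uniform images. Set $F_{ii'}=f_\tau(r_{c(i)},r_{c(i')})$ if both lie in $T^k$, and $F_{ii'}=0$ otherwise. By (3), (4) and $V\le2\Delta$,

$$\mathbb E[F_{ii'}\|y_i\wedge y_{i'}\|^2]\le K\Delta.$$

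By (1) and the triangle inequality,

$$\mathbb E\big[1_{i\in T^k}\|w_i-y_i\|^2\big]\le K\Delta. \tag{5}$$

Bilinearity of the wedge product gives

$$\|w_i\wedge w_{i'}\|\le\|y_i\wedge y_{i'}\|+\|w_i-y_i\|\|w_{i'}\|+\|w_{i'}-y_{i'}\|.$$

Square this inequality, and use $F\le2$, independence and $\mathbb E\|w_{i'}\|^2=1$. This yields $\mathbb E[F_{ii'}\|w_i\wedge w_{i'}\|^2]\le K\Delta$. By (F5), the expectation in the lemma is exactly $m^2$ times this quantity. $\square$

**Lemma 4.** *For $\tau\in(0,1]$ and any positive numbers $\rho_1,\dots,\rho_s$,*

$$\sum_{a\ne b}f_\tau(\rho_a,\rho_b)\ge s^2\Psi_s(\tau).$$

*Proof.* If $\tau=1$, then $f_\tau\ge1$ and the claim is immediate. Otherwise place the points $\ln\rho_a^2$ on a circle of circumference $\ell=\ln(1/\tau)$. Fix a cyclic order, breaking ties arbitrarily. Let $d_{ab}$ be the forward distance from $a$ to $b$ in this order, so that $d_{ab}+d_{ba}=\ell$.

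If $|\ln\rho_a^2-\ln\rho_b^2|<\ell$, then $f_\tau(\rho_a,\rho_b)=e^{-d_{ab}}+e^{-d_{ba}}$. Otherwise $f_\tau(\rho_a,\rho_b)\ge1$. In both cases $f_\tau\ge\frac12(e^{-d_{ab}}+e^{-d_{ba}})$. The sum in the lemma is therefore at least $\sum_{a\ne b}e^{-d_{ab}}$.

For each $j\in\{1,\dots,s-1\}$, the $s$ distances from a point to its $j$-th successor add up to $j\ell$. By convexity, these pairs contribute at least $se^{-j\ell/s}$. Summing over $j$ proves the claim. $\square$

**Proof of Thm. 1(i).** For the first bound, continuity lets us assume that all strengths are positive. Lemma 3 with $T=[C]$ and Lemma 4 with $s=m$ give $m^2\Psi_m(\tau)\le Km^2\Delta(W)$.

The second bound is trivial if $\kappa=\infty$. Otherwise every ratio satisfies $R\le\kappa$, so $f_{\kappa^{-4}}\le2R^{-2}\le2f_\tau$. Applying Lemma 4 with $\kappa^{-4}$ in place of $\tau$ gives $\Psi_m(\kappa^{-4})\le K\Delta(W)$. $\square$

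**Proof of the lower bound in Thm. 1(iii).** Let $c$ be the top-ranked concept. It wins a fraction $\pi_{\max}$ of the images, and $|\langle y_i,\theta_c\rangle|=1$ on these images. Isotropy gives $\mathbb E\langle w_i,\theta_c\rangle^2=1/m$. The bound (5) uses only (1), so it holds with $T=[C]$ for every $W$. The triangle inequality in $L^2$ then gives $\sqrt{\pi_{\max}}\le1/\sqrt m+\sqrt{K\Delta}$. $\square$

### A.4 Proof of the Upper Bounds in Thm. 1

Given strengths $r_c>0$ and unit vectors $\theta_c$, set $Wu_c=r_c\theta_c$. Let $W$ vanish on the orthogonal complement of the content features. Put $\pi_c=\Pr(c(i)=c)$, and define

$$\mathsf I=\mathbb E\sum_{j:\ \theta_{c_j}\ne\theta_{c(i)}}\frac{r_{c_j}^2}{r_{c(i)}^2},\qquad\mathsf B=\tau\cdot\frac1C\sum_cr_c^2\cdot\mathbb E\,r_{c(i)}^{-2}.$$

These measure interference from other concepts and background noise, respectively.

**Lemma 5.** *For every $k\ge1$, this encoder satisfies*

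$$\delta:=\mathbb E\|z-\theta_{c(i)}\|^2\le\frac{16k}{(1-\nu)^2}(\mathsf I+\mathsf B),\qquad\Delta(W)\le\delta+\sum_{j=1}^m\big(\sqrt{\lambda_j}-1/\sqrt m\big)^2,$$

*where the $\lambda_j$ are the eigenvalues of $\sum_c\pi_c\theta_c\theta_c^\top$.*

*Proof.* The slots with direction $\theta_{c(i)}$ contribute $A\theta_{c(i)}$ to $Wx$, with $A\ge(1-\nu)r_{c(i)}$. Given $i$, the remainder of $Wx$ has expected squared norm at most

$$4k\sum_{j:\ \theta_{c_j}\ne\theta_{c(i)}}r_{c_j}^2+\frac\tau C\sum_cr_c^2.$$

Now (F1) gives the first claim. The second follows from (F3) and $\frac12\|z-w\|^2\le\|z-\theta\|^2+\|\theta-w\|^2$. $\square$

For $k=1$ and $C\ge m$, take all $r_c=1$. By (F6), as in the next paragraph, we can choose directions with $\lambda_j=1/m$. Then $\mathsf I=0$ and $\mathsf B=\tau$, so $\Delta\le K\tau$.

**The fine ladder.** Take $r_c^2=\tau^{-c/C}$. Summing over ordered pairs of slots and using $r_{c(i)}\ge r_{c_1}$,

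$$\mathsf I\le\frac{k^2}C\sum_{s\ge1}\tau^{s/C}\le\frac{k^2}\ell,\qquad\mathsf B\le\mathbb E\,r_{c_1}^{-2}\le\frac1\ell .$$

Thus

$$\delta\le K/\ell\quad\text{for every choice of directions.} \tag{6}$$

We have $0<\pi_c\le\pi_{\max}$ for every $c$. If $\pi_{\max}\le1/m$, then (F6) provides $U\in\mathbb R^{C\times m}$ with $U^\top U=I$ whose rows have squared norms $m\pi_c$. Let $\theta_c$ be the direction of row $c$. Then $\sum_c\pi_c\theta_c\theta_c^\top=I/m$, so $\Delta^*\le K/\ell$. This proves the upper bound in (iii). By (F4), it also proves (ii) for $\ell\le2m$.

**The coarse ladder.** Let $\ell>2m$ and $C\ge km$. For $0\le j\le m$, put $Q_j=(j/m)^{1/k}$ and $q_j=\lfloor CQ_j\rfloor/C$. Level $j\ge1$ consists of the concepts with $q_{j-1}<c/C\le q_j$.

We have $Q_j-Q_{j-1}\ge1/(km)\ge1/C$ and $Q_{j-1}\ge(1-1/j)Q_j$. The mass of level $j$ therefore satisfies

$$0<p_j:=q_j-q_{j-1}\le2Q_j/j .$$

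Give level $j$ the $j$-th coordinate direction and strength $R_j$, where

$$R_m=1,\qquad R_j^2=\frac{\lambda j}mR_{j+1}^2,\qquad\lambda=e\tau^{1/m}\le1/e .$$

For $j'<j$, we then have

$$\frac{R_{j'}^2}{R_j^2}\le\lambda^{j-j'}\frac{j'}m,\qquad p_jp_{j'}q_j^{k-2}\le\frac{4Q_j^k}{jj'}=\frac4{mj'}.$$

Consequently,

$$\mathsf I\le k^2\sum_{j'<j}p_jp_{j'}q_j^{k-2}\frac{R_{j'}^2}{R_j^2}\le\frac{4k^2\lambda}{m(1-\lambda)}.$$

For the background term, the inequality $m!\ge m^me^{1-m}$ gives

$$R_1^2=\lambda^{m-1}\frac{m!}{m^m}\ge\tau^{(m-1)/m}.$$

Also $\sum_jp_jR_j^2\le\sum_j\frac2m\lambda^{m-j}\le\frac2{m(1-\lambda)}$. Hence $\mathsf B\le\frac{2\tau^{1/m}}{m(1-\lambda)}$, and $\delta\le K\tau^{1/m}/m\le K\Psi_m(\tau)$.

Finally, the eigenvalues are $\lambda_j=q_j^k-q_{j-1}^k$. Since $0\le j/m-q_j^k\le k/C$, each lies within $k/C$ of $1/m$. Therefore

$$\sum_j\big(\sqrt{\lambda_j}-1/\sqrt m\big)^2\le m\sum_j(\lambda_j-1/m)^2\le(km/C)^2 .$$

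Lemma 5 completes the proof of (ii). $\square$

### A.5 Proof of Thm. 2

Averaging (1) with $T=[C]$ gives the first inequality. By Markov's inequality, $z$ is within $\gamma$ of one of the $2C$ points $\pm\theta_c$, except with probability $KV/\gamma^2$.

Suppose this happens and $D$ is correct on the whole ball around $z$. Then $\{c_1,\dots,c_k\}$ is one of the at most $2C$ sets $D(\pm\theta_c)$. Each set arises from at most $k^k$ of the $C^k$ images, which proves the accuracy bound.

Now let $W$ be a minimizer and $\pi_{\max}\le1/m$. Thm. 1(iii) gives $V\le2\Delta\le K/\ell$. Writing $zz^\top-ww^\top=(z-w)z^\top+w(z-w)^\top$ and applying Cauchy–Schwarz gives $\|\mathbb Ezz^\top-I/m\|_*\le2\sqrt{2\Delta}$.

For the last claim, let $y=\max\{4\ln\kappa,\ln2\}$. Thm. 1 gives $\Psi_m(e^{-y})\le K/\ell$. If $y\le2m$, then (F4) yields $y\ge\ell/K$. If $y>2m$, then $y>\ell$. For small enough $\tau$, either case forces $4\ln\kappa\ge\ell/K$. $\square$

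### A.6 Proof of Proposition 3

**The minimizers.** Let $M=\mathbb Exx^\top\succ0$, $\bar x_i=\mathbb E[x\mid i]$ and $G=\mathbb E\bar x_i\bar x_i^\top$. Up to an additive constant, the loss is $\frac12\|HWM^{1/2}-F\|_F^2$, where $F=\mathbb E[e_ix^\top]M^{-1/2}$. We have $F^\top F=M^{-1/2}GM^{-1/2}/n$.

By the Eckart–Young theorem, the minimizing encoders are exactly those with

$$W^\top W=\frac1n\sum_{j\le m}\lambda_j\,y_jy_j^\top.$$

Here the $y_j$ are any $M$-orthonormal solutions of $Gy=\lambda My$ for the $m$ largest generalized eigenvalues.

Identify the feature span with $\mathbb R^C\otimes\mathbb R^2$. Put

$$Q=I+\tfrac{k-1}C\mathbf 1\mathbf 1^\top,\qquad\Sigma=\operatorname{diag}(\sigma_u^2+\tau/k,\ \sigma_v^2+\tau/k),\qquad\zeta=\mathbf 1^\top\Sigma^{-1}\mathbf 1.$$

On this span, $G=\frac kCQ\otimes\mathbf 1\mathbf 1^\top$ and $M=G+\frac kCI\otimes\Sigma$. The matrix $Q$ has eigenvalue $k$ on $\mathbf 1$ and eigenvalue $1$ on $\mathbf 1^\perp$.

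A unit eigenvector $p$ of $Q$ with eigenvalue $\varrho$ gives a solution $y=p\otimes\Sigma^{-1}\mathbf 1$, with

$$\lambda=\frac{\varrho\zeta}{\varrho\zeta+1},\qquad y^\top My=\frac kC\zeta(\varrho\zeta+1).$$

These account for all nonzero eigenvalues, because $G$ has rank $C$.

Thus, up to an orthogonal map and a common scale, a minimizer vanishes off the feature span and satisfies $Wu_c=\omega_1g_c$ and $Wv_c=\omega_2g_c$. Here $\omega\propto\Sigma^{-1}\mathbf 1$, $\omega_1+\omega_2=1$, and

$$g_c=\sqrt{\tfrac{C-1}{m-1}}\ \big(\chi/\sqrt C,\ \Pi e_c\big),\qquad\chi^2=\frac{k(\zeta+1)^2}{(k\zeta+1)^2}\le k.$$

The matrix $\Pi$ projects onto an arbitrary $(m-1)$-dimensional subspace of $\mathbf 1^\perp$.

**The probes.** For a uniformly random subspace, a fixed $y\in\mathbf 1^\perp$ and $\varepsilon'\in(0,1)$, the quantity $\frac{C-1}{m-1}\|\Pi y\|^2$ lies in $(1\pm\varepsilon')\|y\|^2$ except with probability $2e^{-(m-1)\varepsilon'^2/12}$ (Dasgupta & Gupta, 2003).

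Set $\varepsilon=(1-\nu)^2/(320k^2)$. Apply this bound with $\varepsilon'=\varepsilon/2$ to all sums and differences of the vectors $e_c-\mathbf 1/C$. For $K$ large enough, with probability at least $1-1/C$, the Gram matrix of the $g_c$ is entrywise within $\varepsilon$ of the identity. Fix such a subspace.

We have $Wx=\sum_jA_jg_{c_j}+\eta$ with $A_j\in[1-\nu,1+\nu]$ and $\mathbb E\|\eta\|^2\le2\tau$. With probability at least $1-2\tau/\varepsilon^2$, we have $\|\eta\|\le\varepsilon$. On this event:

- a present concept has $\langle g_c,Wx\rangle\ge1-\nu-4k\varepsilon\ge(1-\nu)/2$;
- an absent concept has $\langle g_c,Wx\rangle\le4k\varepsilon$;
- $(1-\nu)/4\le\|Wx\|\le5k$.

Hence $\langle g_c,z\rangle$ is at least $\frac{1-\nu}{10k}$ for present concepts and at most $\frac{1-\nu}{20k}$ for absent ones. Since $\|g_c\|\le2$, thresholding at the midpoint is robust with $\gamma=\frac{1-\nu}{100k}$. $\square$

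### A.7 Proof of Thm. 4

In this proof, constants depend only on $k,\nu,\sigma_v,t$.

**A content-only encoder.** Write $C=2mL$ with $L\ge\ell$, and index the concepts by a sign, an axis $a\in[m]$ and a level $j\in[L]$. Map the content feature to $\pm\tau^{-j/(2L)}e_a$, and map the orthogonal complement of the content features to zero.

Signed permutations of $\mathbb R^m$ permute the concepts and preserve the law of $\eta$. Hence $\mathbb E\bar z_i\bar z_i^\top=(1-V)I/m$. If $V<1$, choosing $w_i=\bar z_i/\sqrt{1-V}$ gives $\Delta\le1-\sqrt{1-V}\le V$. If $V=1$, then $\Delta\le V$ holds trivially.

Let $j^*$ be the first slot of maximal level, and let $r$ be its strength. Axes are independent of levels, so another slot shares its axis with probability at most $k/m$. For those images we use $V_i\le1$.

For the remaining images, $\bar Y=\sum_ja_{c_j}$ satisfies $\|\bar Y\|\ge r$, and

$$Wx-(1+\epsilon_{j^*})\bar Y=\sum_{j\ne j^*}(\epsilon_j-\epsilon_{j^*})a_{c_j}+\eta .$$

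By (F1),

$$V\le\frac km+K\sigma_u^2\,\mathbb E\sum_{j\ne j^*}\frac{r_{c_j}^2}{r^2}+K\,\mathbb E\|\eta\|^2\,\mathbb E\,r^{-2}.$$

Summing geometric series gives

$$\mathbb E\sum_{j\ne j^*}\frac{r_{c_j}^2}{r^2}\le k^2\Big(\frac1L+\frac2\ell\Big),\qquad\mathbb E\|\eta\|^2\le\frac1L+\frac1\ell,\qquad\mathbb E\,r^{-2}\le\frac1\ell.$$

Since $L\ge\ell$, we conclude that

$$\Delta^*\le K\big(\sigma_u^2/\ell+1/\ell^2+1/m\big). \tag{7}$$

**The cost of keeping style.** For any $W$, let $T=\{c:\|b_c\|\ge t\|a_c\|\}$ and $\beta=|T|/C$. The set $T$ is $(\sigma_v,t)$-noisy with $g_c=b_c$. If some $r_c=0$, replace $b_c$ by a small nonzero vector. This leaves $T$ unchanged, and inequality (8) below passes to the limit.

Let $s=|S\cap T^k|$ in Lemma 3. Comparing the sum with an integral gives

$$s^2\Psi_s(\tau)\ge s^2\int_0^1\tau^y\,dy-s\ge\frac{s^2}{2\ell}-s.$$

Since $\|w_i\|^2\ge\frac12-\|z-w_i\|^2$, fact (F5) gives $\mathbb Es\ge m(\beta^k/2-2\Delta)$. Lemmas 3 and 4, together with $\mathbb Es^2\ge(\mathbb Es)^2$ and $s\le m$, yield

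$$K\Delta\ge\frac{(\beta^k/2-2\Delta)_+^2}{2\ell}-\frac1m. \tag{8}$$

If $\Delta\le\beta^k/8$, then (8) gives $\beta^{2k}\le K(\ell\Delta+\ell/m)$. Otherwise $\beta^{2k}\le8\Delta$, which implies the same bound because $\ell\ge\ln2$. For a minimizer, substituting (7) proves the theorem. $\square$

### A.8 Proof of Thm. 5

**(i)** The logits $t_j=(Hz)_j$ satisfy $\sum_jt_j^2=1$. Let $\bar t$ be their mean. Jensen's inequality and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give

$$\bar t\le\ln\Big(\frac1n\sum_je^{t_j}\Big)\le\bar t+\frac1n.$$

The loss is $\mathbb E[\ln\sum_je^{t_j}-(1-\alpha)t_i-\alpha\bar t\,]$. It therefore equals

$$\ln n-(1-\alpha)\sqrt{m/n}\;\Gamma+\varepsilon,\qquad\Gamma=\mathbb E\langle z,w_i-\bar w\rangle,$$

where $\bar w=\mathbb E_iw_i$ and $0\le\varepsilon\le1/n$. Every encoder and head satisfy

$$V\le\mathbb E\|z-(w_i-\bar w)\|^2\le2(1-\Gamma).$$

For comparison, take the fine ladder with isotropic head $w_i=\theta_{c(i)}$. Changing the signs of the $\theta_c$ preserves isotropy and (6). Under random signs, $\mathbb E\|\bar w\|^2=\sum_c\pi_c^2\le k/C$, so some choice achieves this bound. Since $\|\mathbb Ez-\bar w\|\le\sqrt\delta$, that choice has

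$$\Gamma\ge1-\frac\delta2-\big(\|\bar w\|+\sqrt\delta\big)\|\bar w\|\ge1-\delta-\frac{3k}{2C}.$$

Every minimizer therefore satisfies $1-\Gamma\le\delta+\frac{3k}{2C}+\frac1{(1-\alpha)\sqrt{mn}}$. The claim follows from (6) and $\sqrt n\ge C$.

**(ii)** Let $\mu_W$ be the law of $z$. Both losses satisfy

$$U(\mu_W)+\alpha_1V\le\mathcal L(W)\le U(\mu_W)+\alpha_2V \tag{9}$$

for constants $\alpha_1,\alpha_2>0$ and a weakly continuous functional $U$ on probability measures on the sphere. Indeed, $\mathbb E[1-\langle z,z^+\rangle]=V$, so the spectral loss satisfies (9) with $\alpha_1=\alpha_2=2$.

For InfoNCE at inverse temperature $\vartheta$, write the loss as $\mathbb E\ln(1+Ze^{\vartheta y})$, where

$$y=1-\langle z,z^+\rangle\ge0,\qquad Z=\sum_be^{\vartheta(\langle z,z_b^-\rangle-1)}\ge e^{-2\vartheta}.$$

The derivative in $y$ lies between $\vartheta/(1+e^{2\vartheta})$ and $\vartheta$. This gives (9) with $U=\mathbb E\ln(1+Z)$.

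By compactness, $U$ has a minimizer $\mu^*$. Take the fine ladder with directions drawn independently from $\mu^*$. For each continuous $g$, the sum $\sum_c\pi_cg(\theta_c)$ has mean $\int g\,d\mu^*$ and variance at most $k\|g\|_\infty^2/C$. Hence there are choices of directions for which the law of $\theta_{c(i)}$ converges weakly to $\mu^*$.

By (6), these encoders satisfy $\mu_W\to\mu^*$ and $V\to0$. Thus $\inf\mathcal L\le U(\mu^*)+o(1)$. The lower bound in (9) then forces $V\to0$ for every asymptotic minimizer. $\square$

## B Extended Related Works

Li et al. (2020) associate feature suppression with local minima of InfoNCE, whereas our results concern global minima. Ziyin et al. (2023) show that normalization can in some cases promote dimensional collapse. The failure in Thm. 2 is different, because the embedding spectrum stays flat. Wen & Li (2021) prove positive results for ReLU encoders on sparse coding data, which our linear analysis does not address.

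Optimizing the head in § 3 gives the nuclear norm of the view-averaged embeddings, which is the objective of Yerxa et al. (2023). The decomposition (9) follows the alignment and uniformity view of Wang & Isola (2020).

Three ingredients of our arguments are classical. Representing a set by its top element under a fixed ranking is the idea behind MinHash (Broder, 1997). Squared minors as weights appear in the analysis of isotropic position by Barthe (1998). Grouping pairs on a circle by their cyclic offset, as in Lemma 4, is a standard convexity argument (cf. Fejes Tóth, 1956).
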